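# FACTOR RECOVERY IN JEPA WORLD MODELS FROM A SINGLE GAUSSIAN INTEGRAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Joint-Embedding Predictive Architecture (JEPA) with a diagonal predictor and the PairSIGReg regularizer is known to recover independent Gaussian factors. An information-preserving representation whose consecutive values are white and jointly Gaussian must be an orthogonal image of the factors. If the timescales are distinct, the prediction loss then selects the signed permutations. The existing proof uses the Hermite expansion of the transition operator and a rigidity lemma for polynomials of Gaussian vectors. We prove the same theorem, for arbitrary measurable encoders, from two elementary identities. A ***Gaussian integral*** reads the state off the log-likelihood ratio of a consecutive pair, which forces the representation to be linear. A ***sum of squares*** then identifies the optimal basis. The proof uses no operator, series, derivative or tail estimate. The same integral also shows that, if the prediction errors are summed on a logarithmic scale, Gaussian marginals alone suffice for recovery.

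## 1 INTRODUCTION

Joint-Embedding Predictive Architectures (JEPAs) train an encoder so that the embedding of one observation predicts the embedding of the next (LeCun, 2022). For Gaussian factors with a common timescale, alignment together with the Gaussian regularizer SIGReg (Balestriero & LeCun, 2025) recovers the factors up to an orthogonal map (Klindt et al., 2026). Unequal timescales make it possible to tell the factors apart. They also create a difficulty, since a nonlinear function of a slow factor may be easier to predict than a fast factor.

Anonymous (2026) addresses both points with a diagonal predictor and with PairSIGReg, a penalty that asks two consecutive embeddings to be jointly Gaussian. The main identification result of that paper, its Theorem 2, has two parts. The *subspace* part says that every information-preserving map with zero penalty is orthogonal. The *basis* part says that, for distinct timescales, the best such maps are the signed permutations. The difficulty lies in the first part. It is proved there by showing that the embedding spans an invariant subspace of the transition operator, that this subspace consists of polynomials, and that a polynomial with a Gaussian law is affine.

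We avoid all three steps. Let $\gamma$ be the standard Gaussian law and let $\rho_i$ be the lag-one correlations. Let $\ell$ be the log-likelihood ratio of a consecutive pair of states against an independent pair. Then

$$\int z'\,\ell(z,z')\,\gamma(dz') = Az, \qquad A=\operatorname{diag}\Big(\frac{\rho_i}{1-\rho_i^2}\Big). \tag{1}$$

An encoder that loses no information leaves $\ell$ unchanged. If the embeddings are jointly Gaussian, $\ell$ is therefore quadratic in them. The left side of equation 1 is then affine in the embedding of $z$, and hence so is $z$. For the basis, an orthogonal map $Q$ with predictor $P=\operatorname{diag}(p_j)$ has loss

$$\mathbb E\|QZ'-PQZ\|^2=\underbrace{\sum_i(1-\rho_i^2)}_{\text{noise}}+\underbrace{\sum_{j,i}Q_{ji}^2\,(\rho_i-p_j)^2}_{\text{mismatch}}, \tag{2}$$

from which the minimizers can be read off.

This paper contributes:

- A self-contained proof of the identification theorem under its original hypotheses, including arbitrary measurable maps and every spectrum in $(0,1)^n$. The complete argument is Appendix A.1–A.4.
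- Two by-products. The subspace part does not need reversible dynamics, and a logarithmic loss recovers the factors without assuming joint Gaussianity or information preservation.

## 2 RELATED WORK

**Spectral proofs of identifiability.** Hermite expansions underlie the guarantees for LeJEPA (Klindt et al., 2026), controlled world models (Zhang et al., 2026) and nonlinear canonical correlation analysis (Han et al., 2026). The only earlier proof we know of the theorem treated here is of this kind (Anonymous, 2026, Appendix B.6). Wang & Gao (2026) state the same theorem and outline the same argument. Our proof does not use the transition operator.

**Maps that preserve normality.** That an invertible map preserves likelihood ratios, and that this constrains maps between Gaussian laws, is a classical idea which we borrow. Nabeya & Kariya (1986) used it for Borel automorphisms. Parthasarathy (2011, Theorem 3.1) showed that such an automorphism is affine if it sends $n+1$ translates of a Gaussian law, with affinely independent means, to Gaussian laws. This is the closest earlier argument. Tehranchi (2013) proves a related statement for Brownian motion using Itô's formula. What we add is equation 1, which works with one ratio for the whole pair and needs no family of translates.

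**Nonlinear ICA.** Comparing two expressions for a log-density is also standard in nonlinear ICA. One version evaluates them at finitely many values of a conditioning variable and inverts a matrix (Khemakhem et al., 2020). Another differentiates them (Hyvärinen & Morioka, 2017; Mikulasch & Zenke, 2026a). In this way Hälvä et al. (2021, Theorem 5) identify Gaussian processes observed through a $C^2$ diffeomorphism. Integrating the log-ratio plays the role of these operations and requires no smoothness.

**Second-order separation and predictive information.** Distinct autocorrelations have long been used to fix a basis (Tong et al., 1991), and the mismatch term in equation 2 is the expression used by Hoffman & Wielandt (1953) to compare spectra. Our logarithmic variant rests on the variational bound for mutual information (Barber & Agakov, 2003). Its closest relative is the work of Mikulasch & Zenke (2026b), who obtain affine recovery from information sufficiency and Gaussian prediction.

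## 3 PRELIMINARIES

We use the setting of Anonymous (2026). An observation map $g$ and an encoder $f$ induce a measurable map $h=f\circ g:\mathbb R^n\to\mathbb R^n$ with square-integrable components. As in that paper, all minimization is over induced maps at the population level. Maps that agree almost everywhere are identified.

**Dynamics.** Write $\gamma=\mathcal N(0,I_n)$, $\gamma^2=\gamma\otimes\gamma$ and $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_n)$, with $\rho_i\in(0,1)$. Consecutive states satisfy

$$Z'=\Lambda Z+(I_n-\Lambda^2)^{1/2}\eta,\qquad (Z,\eta)\sim\gamma^2. \tag{3}$$

Their embeddings are $Y=h(Z)$ and $Y'=h(Z')$. We write $e^{\ell}$ for the density of $(Z,Z')$ with respect to $\gamma^2$.

**Anti-collapse constraints.** Let $\mathcal H$ be the set of maps with $Y\sim\gamma$, which is the zero set of SIGReg. Let $U=(Y,Y')$ and let $\phi$ be the characteristic function of $U-\mathbb EU$. The PairSIGReg penalty is

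$$\mathcal R_{\rm Pair}(h)=\sum_{W\in\{Y,Y'\}}\Big(\|\mathbb EW\|^2+\|\operatorname{Cov}(W)-I_n\|_F^2\Big)+\mathbb E_{v,t}\Big|\phi(tv)-e^{-t^2v^\top\operatorname{Cov}(U)v/2}\Big|^2, \tag{4}$$

where the law of $(v,t)$ has full support on $\mathbb S^{2n-1}\times\mathbb R$. The map $h$ is *information preserving* if $\psi(h(Z))=Z$ a.s. for some measurable $\psi$.

**Prediction loss.** The anisotropic loss is

$$L_{\rm AP}(h)=\min_{P=\operatorname{diag}(p_1,\dots,p_n)}\mathbb E\|Y'-PY\|^2. \tag{5}$$

On $\mathcal H$ the optimal coefficients are $r_j=\mathbb E[Y_jY_j']$, and coordinate $j$ has error $1-r_j^2$. An *axis map* has the form $h_j(z)=\pm z_{\pi(j)}$ for a permutation $\pi$ and fixed signs.

## 4 IDENTIFICATION FROM THE LIKELIHOOD RATIO

### 4.1 The subspace: one integral

Linearity follows as soon as $\ell$ is a quadratic function of the embeddings.

**Proposition 1** (The subspace step). *Let $h\in\mathcal H$. Suppose that some polynomial $q$ of degree at most two on $\mathbb R^{2n}$ satisfies*

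$$\ell(z,z')=q\big(h(z),h(z')\big)\quad\text{for $\gamma^2$-a.e. }(z,z'). \tag{6}$$

*Then $h(z)=Qz$ a.e. for some $Q\in\mathrm O(n)$.*

The proof substitutes equation 6 into equation 1 (Appendix A.2). The terms that are quadratic in $h(z)$ disappear because $z'$ has mean zero.

### 4.2 The basis: one sum of squares

**Proposition 2** (The basis step). *A pair $(Q,P)$, with $Q$ orthogonal and $P$ diagonal, minimizes $\mathbb E\|QZ'-PQZ\|^2$ if and only if $p_j=\rho_i$ whenever $Q_{ji}\ne0$. If the $\rho_i$ are pairwise distinct, this condition says that $z\mapsto Qz$ is an axis map and $p_j=\rho_{\pi(j)}$.*

The encoder and predictor are optimized together here, so the mismatch term of equation 2 only has to be set to zero (Appendix A.3).

### 4.3 PairSIGReg: global identification

**Theorem 1** (Anonymous, 2026, Theorem 2). *Assume equation 3. Every information-preserving $h$ with $\mathcal R_{\rm Pair}(h)=0$ equals $z\mapsto Qz$ a.e. for some $Q\in\mathrm O(n)$. If the $\rho_i$ are pairwise distinct, such a map minimizes $L_{\rm AP}$ within this class if and only if it is an axis map. Its optimal coefficients are then $p_j^\star=\rho_{\pi(j)}$.*

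The hypotheses serve to establish equation 6. Information preservation identifies the log-ratio of $(Y,Y')$ with $\ell$, and joint Gaussianity makes that log-ratio quadratic (Appendix A.4).

### 4.4 Two consequences of the method

Neither statement in this subsection is needed for Theorem 1. Both are proved in Appendix A.5.

**Corollary 1** (Non-reversible dynamics). *The first assertion of Theorem 1 holds for every nondegenerate Gaussian pair $(Z,Z')$ with marginals $\gamma$ and invertible cross-covariance.*

Equation 6 can also be enforced by the loss. Over $\mathcal H$, axis maps need not minimize $L_{\rm AP}=\sum_j(1-r_j^2)$, even locally (Anonymous, 2026, Proposition 4). Taking the logarithm of each error removes this obstruction.

**Corollary 2** (Logarithmic loss). *Assume equation 3. Every $h\in\mathcal H$ satisfies*

$$L_{\log}(h):=\sum_j\log(1-r_j^2)\ \ge\ \sum_i\log(1-\rho_i^2).$$

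*If the $\rho_i$ are pairwise distinct, equality holds exactly for the axis maps.*

## 5 COMPARISON OF PROOFS

Table 1 lists what each available route needs for the subspace part. The two middle rows describe adaptations of the arguments in Section 2, which were written for other statements.

Table 1: **Routes from joint Gaussianity to linearity.**

| Route | Maps covered | Ingredients |
|---|---|---|
| Spectral (Anonymous, 2026) | measurable | Gaussian regression; completeness of the Hermite basis; Mehler's formula; positivity and diagonalization of the lag matrix; finite-dimensional eigenspaces; an exponential-moment estimate on a cone |
| Derivatives (Hyvärinen & Morioka, 2017) | smooth only | change of variables with Jacobians; mixed derivatives of log-densities |
| Base points (Parthasarathy, 2011; Khemakhem et al., 2020) | measurable | conditional laws of both pairs, matched outside a null set; $n+1$ affinely independent states outside that set; invariance of $n$ ratios; a linear system |
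| This paper | measurable | invariance of one ratio; one integral |

**Subspace.** Our argument replaces Lemmas 12 and 13 and Proposition 6 of Anonymous (2026), together with the Hermite theory behind them. The derivative route does not reach measurable maps. The base-point route does, and it shares our invariance principle, so the saving over it is smaller. We remove the conditioning, the choice of states and the linear system. The only matrix we invert by hand is the diagonal matrix $A$.

**Basis.** Anonymous (2026) first eliminates the predictor, then uses either a subspace–basis decomposition or Jensen's inequality for a doubly stochastic matrix. Equation 2 needs neither. The one step we leave essentially unchanged is the routine description of the zero set of the penalty.

## 6 CONCLUSION

Identification with PairSIGReg follows from the fact that the state is a first moment of the log-likelihood ratio of a consecutive pair. Any Gaussian embedding in which that log-ratio is quadratic must be linear, and a sum of squares then fixes its basis. Like the original theorem, our results concern exact constraints and population optima. We have not studied approximate constraints or tested the logarithmic loss in training.

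## A THEORETICAL RESULTS AND PROOFS

### A.1 The Log-Likelihood Ratio

Dividing the Gaussian density of $(Z,Z')$ by that of $\gamma^2$ gives

$$\ell(z,z')=\sum_i\left[\frac{\rho_i z_iz_i'}{1-\rho_i^2}-\frac{\rho_i^2\,(z_i^2+z_i'^2)}{2(1-\rho_i^2)}-\frac12\log(1-\rho_i^2)\right]. \tag{7}$$

Thus $\ell(z,z')$ is $z'^\top Az$ plus a polynomial that is even in $z'$. Multiply by $z'$ and integrate against $\gamma(dz')$. The even part contributes zero and $\int z'z'^\top\gamma(dz')=I_n$, which proves equation 1. The matrix $A$ is invertible because every $\rho_i$ is nonzero.

### A.2 The Subspace Step (Proposition 1)

*Proof of Proposition 1.* Write $q(y,y')=q_0(y)+y'^\top By+q_1(y')$, with a matrix $B$ and polynomials $q_0,q_1$. By Fubini's theorem, for a.e. $z$ equation 6 holds for a.e. $z'$, so we may substitute it into equation 1. The term $q_0(h(z))$ drops out because $\int z'\,\gamma(dz')=0$, leaving

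$$Az=\underbrace{\Big(\int z'\,h(z')^\top\gamma(dz')\Big)B}_{M}\;h(z)+\underbrace{\int z'\,q_1(h(z'))\,\gamma(dz')}_{c}.$$

The integrals converge because $z'$ and $h(z')$ both have law $\gamma$. Taking means gives $c=0$, so $Z=A^{-1}MY$ a.s. Taking covariances shows that $A^{-1}M$ is orthogonal. Hence $Y=QZ$ with $Q=(A^{-1}M)^\top$. □

### A.3 The Basis Step (Proposition 2)

*Proof of Proposition 2.* By equation 3,

$$QZ'-PQZ=(Q\Lambda-PQ)Z+Q(I_n-\Lambda^2)^{1/2}\eta .$$

The two summands are independent and centered, and $(Q\Lambda-PQ)_{ji}=Q_{ji}(\rho_i-p_j)$. This proves equation 2. The mismatch term is nonnegative and vanishes at $(Q,P)=(I_n,\Lambda)$. The minimizers are therefore the pairs with $Q_{ji}(\rho_i-p_j)=0$ for all $i,j$.

If the $\rho_i$ are distinct, this allows at most one nonzero entry in each row of $Q$. Being orthogonal, $Q$ is then a signed permutation matrix, and $p_j=\rho_{\pi(j)}$. Conversely, every such pair has zero mismatch. □

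### A.4 Global Identification (Theorem 1)

*Proof of Theorem 1.* The last integrand in equation 4 is continuous and nonnegative. By full support, its integral vanishes exactly when it vanishes everywhere. Since $tv$ ranges over $\mathbb R^{2n}$, this says that $U$ has a Gaussian characteristic function. Including the moment terms, $\mathcal R_{\rm Pair}(h)=0$ if and only if $(Y,Y')$ is Gaussian with marginals $\gamma$.

Let $h$ be such a map, with $\psi\circ h=\mathrm{id}$ a.e. The map $(z,z')\mapsto(h(z),h(z'))$ preserves $\gamma^2$. Hence, for every Borel set $S\subseteq\mathbb R^{2n}$,

$$\mathbb P\big((Y,Y')\in S\big)=\int\mathbf 1_S\big(h(z),h(z')\big)\,e^{\ell(z,z')}\,d\gamma^2(z,z')=\int_S e^{\ell(\psi(y),\psi(y'))}\,d\gamma^2(y,y').$$

So the Gaussian vector $(Y,Y')$ has a density and is nondegenerate. Its log-density with respect to $\gamma^2$ is then a polynomial $q$ of degree at most two. By uniqueness of densities, $\ell(\psi(y),\psi(y'))=q(y,y')$ for $\gamma^2$-a.e. $(y,y')$. The measure-preserving substitution $(y,y')=(h(z),h(z'))$ turns this into equation 6, and Proposition 1 gives $h(z)=Qz$.

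Conversely, every orthogonal map preserves information and makes $(Y,Y')$ Gaussian with marginals $\gamma$. The class in the theorem is thus exactly $\mathrm O(n)$, and Proposition 2 gives its minimizers and their coefficients. □

### A.5 The Two Consequences (Corollaries 1 and 2)

*Proof of Corollary 1.* Let $C=\mathbb E[Z'Z^\top]$. Nondegeneracy makes $I_n-CC^\top$ invertible. The log-density of $(Z,Z')$ with respect to $\gamma^2$ is $z'^\top Az$ plus a polynomial even in $z'$, where now $A=(I_n-CC^\top)^{-1}C$. So equation 1 holds with this invertible matrix. Appendix A.2 and the first two paragraphs of Appendix A.4 apply unchanged. □

*Proof of Corollary 2.* Since $e^\ell>0$, the law of $(Z,Z')$ has the same null sets as $\gamma^2$. If $|r_j|=1$, then $h_j(z')=r_jh_j(z)$ would hold $\gamma^2$-a.e., which is impossible for two independent standard Gaussian variables. Hence $|r_j|<1$ for all $j$.

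Let $\ell_r$ be the polynomial in equation 7 with $r$ in place of $\rho$. Then $e^{\ell_r}$ is the density, with respect to $\gamma^2$, of the Gaussian pair with marginals $\gamma$ and cross-covariance $\operatorname{diag}(r)$. Put $\Delta=\ell_r(Y,Y')-\ell(Z,Z')$. Because $h$ preserves $\gamma$,

$$\mathbb Ee^{\Delta}=\int e^{\ell_r(h(z),h(z'))}\,d\gamma^2=\int e^{\ell_r}\,d\gamma^2=1 .$$

Since $\mathbb E[Y_jY_j']=r_j$ and $\mathbb EY_j^2=\mathbb EY_j'^2=1$, the first two terms of $\ell_r(Y,Y')$ cancel in expectation. Thus $\mathbb E\,\ell_r(Y,Y')=-\frac12L_{\log}(h)$, and in the same way $\mathbb E\,\ell(Z,Z')=-\frac12\sum_i\log(1-\rho_i^2)$. Therefore

$$L_{\log}(h)-\sum_i\log(1-\rho_i^2)=-2\,\mathbb E\Delta=2\,\mathbb E\big[e^\Delta-1-\Delta\big]\ge0 .$$

Equality forces $\Delta=0$ a.s., which is equation 6 with $q=\ell_r$. Proposition 1 gives $h(z)=Qz$. Equation 6 now says that $(QZ,QZ')$ has density $e^{\ell_r}$ with respect to $\gamma^2$, so $Q\Lambda Q^\top=\operatorname{diag}(r)$. Equivalently, $Q_{ji}(\rho_i-r_j)=0$ for all $i,j$. For distinct $\rho_i$, Proposition 2 shows that $h$ is an axis map. Conversely, an axis map has $r_j=\rho_{\pi(j)}$ and attains the bound. □
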